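# Resonance and Sharp Last-Iterate Rates of Stochastic Proximal Linearized ADMM with Low-Discrepancy Samples for Sparse Elliptic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Wang, Wu and Yang proposed a stochastic proximal linearized ADMM for the sparse distributed control of a random elliptic equation. With independent samples, their analysis gives the last-iterate rate $k^{-1/2}$ up to a logarithm. We study how far low-discrepancy samples can improve this rate. We assume that the coefficient depends smoothly on $d$ uniform parameters, that zero lies strictly between the control bounds, and that the product of the penalty and the relaxation factor is at least the $L^2$ regularization parameter.

For every Halton sequence in prime bases, with arbitrary position-wise digit permutations, the error is $O(k^{-3/4}(\ln k)^{d-1})$. Under a nondegeneracy condition it is not $o(k^{-3/4})$. The cause is a resonance on the set where the optimal control vanishes. Under the same condition, every exponent in $[1/2,1)$ is the exact rate for some low-discrepancy sequence. Nested scrambling gives the rate $O(k^{-1+\varepsilon})$ almost surely. The nondegeneracy condition is verified for the first test problem of Song et al.

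*Mathematics subject classification:* 90C15, 62L20, 65C05, 11K38, 35R60.

*Key words:* PDE-constrained optimization, Sparse distributed control, Alternating direction method of multipliers, Quasi-Monte Carlo, Lower bounds.

## 1. Introduction

In optimal control under uncertainty, each sample of the random coefficient costs a state solve and an adjoint solve. The accuracy obtained per sample is therefore the main measure of an algorithm. We consider the sparse distributed control problem

$$
\begin{aligned}
\min_{u\in U^{ad}}\quad&\frac12\mathbb E\big[\|y(\cdot,\xi)-y_d\|^2\big]+\frac\alpha2\|u\|^2+\beta\|u\|_1\\
\text{s.t.}\quad&-\nabla\cdot(a(x,\xi)\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex polyhedral domain, $y_d\in L^2(\Omega)$, $\alpha,\beta>0$, and $U^{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$, $L^1(\Omega)$ and $L^\infty(\Omega)$.

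Song, Wang, Wu and Yang [20] solve (1.1) by a stochastic ADMM (cf. [16]) with a fixed penalty $\rho$, a relaxation factor $\varrho\in(0,2)$ and proximal weights $\alpha(k+1)$. The method uses one independent sample per iteration. The proof of their Theorem 3.1 gives $\mathbb E\|u^k-u^*\|^2=O(\ln k/k)$. Deng et al. [4] obtain $O(1/k)$ for a variant with a growing penalty, and faster rates per iteration with growing batches. In terms of samples, these results do not improve on the Monte Carlo exponent $1/2$, which also governs sample average approximation [14].

The test problems in [20] have one and four uniform parameters, so it is natural to use a low-discrepancy sequence in place of independent samples. Quasi-Monte Carlo rules are effective when the whole sampled control problem is solved [8]. They also accelerate stochastic approximation [11, 12], and the analysis of stochastic gradient descent in [13] uses only bounds on consecutive sums of gradient errors. One might thus expect the ADMM to converge at a rate close to $1/k$.

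This expectation fails for the last iterate. Suppose that $a$ depends smoothly on $\xi\in[0,1]^d$, that $u_a<0<u_b$, and that $\rho\varrho\ge\alpha$. We prove the following bounds for $\|u^k-u^*\|$. The lower bounds also require the nondegeneracy condition (N) of Section 2.

| Method and samples | Upper bound | Lower bound |
|---|---|---|
| ADMM, any generalized Halton sequence in prime bases | $O(k^{-3/4}(\ln k)^{d-1})$ | not $o(k^{-3/4})$ |
| ADMM, nested scrambled Halton sequence | $O(k^{-1+\varepsilon})$ a.s. | |
| ADMM, any low-discrepancy sequence | $O(k^{-1/2}(\ln k)^{d+1/2})$ | |
| ADMM, a low-discrepancy sequence built for a given $\gamma\in[1/2,1)$ | $O(k^{-\gamma})$ | not $o(k^{-\gamma})$ |
| Proximal gradient, any low-discrepancy sequence | $O(k^{-1}(\ln k)^{d+1})$ | |

The last row shows that the loss comes from the splitting. Where $u^*=0$, the control and the multiplier form a weakly damped oscillator whose period grows like $\sqrt k$. A Halton sequence in base $b$ forces this oscillator at each period $P=b^m$, with an amplitude of order $1/P$. The two periods match when $k$ is of order $P^2$, and the phases then stay aligned for about $k^{3/4}$ iterations. This produces an error of order $k^{-3/4}$.

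Several ingredients have precedents. Slow passage through resonance is classical in mechanics [10]. The spiral motion of deterministic ADMM is analyzed in [18], and a parametric resonance of momentum methods under non-independent data is studied in [1]. Nested scrambling and its analysis by Haar expansions are due to Owen [17]. To our knowledge, the rates above are the first sharp ones for an ADMM driven by low-discrepancy samples. They concern the full nonlinear iteration and need no hypothesis on the free boundary of $u^*$.

Section 2 states the assumptions, the algorithm and the sample sequences. Section 3 relates the error to an exponential sum and derives the upper and lower bounds. Section 4 treats the first example of [20], and Section 5 concludes.

## 2. The ADMM with Low-Discrepancy Samples for the Model Problem (1.1)

### 2.1. Reformulation of the model problem (1.1)

The following assumptions are in force throughout.

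**(A1)** The parameter $\xi$ is uniform on $[0,1]^d$, we have $a\ge a_{\min}>0$, and $\xi\mapsto a(\cdot,\xi)$ is of class $C^d$ from $[0,1]^d$ to $C^1(\bar\Omega)$.

**(A2)** We have $u_a<0<u_b$, $\varrho\in(0,2)$ and $\kappa:=\rho\varrho/\alpha\ge1$. The initial values satisfy $u^0\in U^{ad}$ and $z^0,\lambda^0\in L^\infty(\Omega)$.

Let $S_\xi$ be the control-to-state operator, which is self-adjoint on $L^2(\Omega)$. By $H^2$-regularity on convex domains [7], the map $\xi\mapsto S_\xi$ is $C^d$ with values in $\mathcal L(L^2,H^2\cap H^1_0)$. Moreover, $H^2(\Omega)\subset C(\bar\Omega)$. Let $u^*$ solve (1.1), and put

$$
p(u,\xi)=S_\xi(S_\xi u-y_d),\qquad p^*=\mathbb E[p(u^*,\xi)],\qquad e(\xi)=p(u^*,\xi)-p^* .
$$

Then $e:[0,1]^d\to C(\bar\Omega)$ is $C^d$ and has mean zero. With $\mathcal N$ the normal cone of $[u_a,u_b]$, the pointwise optimality condition is

$$
\alpha u^*+q^*+\nu^*+p^*=0,\qquad q^*\in\beta\,\partial|u^*|,\qquad \nu^*\in\mathcal N(u^*).
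$$

The multiplier of the splitting constraint $u=z$ is $\lambda^*=-q^*$. Define

$$
\Omega_0=\{x\in\Omega:|p^*(x)|<\beta\},\qquad \Omega_\delta=\{x\in\Omega:|p^*(x)|\le\beta-\delta\}\quad(\delta>0).
$$

We have $u^*=0$ on $\Omega_0$. This open set is nonempty because $p^*$ is continuous and vanishes on $\partial\Omega$. Only the lower bounds use the following condition.

**(N)** For some $s\in\{1,\dots,d\}$, the function $\Gamma_s=\int_{[0,1]^d}\partial_{\xi_s}e(\xi)\,d\xi$ does not vanish identically on $\Omega_0$.

### 2.2. Algorithmic framework and sample sequences

Let $\Pi$ be the projection onto $[u_a,u_b]$, and let $\mathrm{soft}_t(v)=\mathrm{sign}(v)(|v|-t)_+$. Algorithm 2.1 of [20], with the weights analyzed there, computes $p^k=p(u^k,\xi^k)$ and

$$
\begin{aligned}
u^{k+1}&=\Pi\Big(\frac{\alpha k\,u^k+\rho z^k+\lambda^k-p^k}{\alpha(k+1)+\rho}\Big),\\
z^{k+1}&=\mathrm{soft}_{\beta/\rho}\big(\varrho u^{k+1}+(1-\varrho)z^k-\lambda^k/\rho\big),\\
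\lambda^{k+1}&=\lambda^k-\rho\big(\varrho u^{k+1}+(1-\varrho)z^k-z^{k+1}\big).
\end{aligned}\tag{2.1}
$$

We change only the samples. A sequence $\{\xi^k\}$ has *low discrepancy* if the star discrepancy of its first $k$ points is $O((\ln k)^d/k)$. For $e_j=e(\xi^j)$, the Koksma–Hlawka inequality [15] then gives

$$
\Big\|\sum_{j<k}e_j\Big\|_\infty=O\big((\ln k)^d\big).\tag{2.2}
$$

Fix distinct primes $b_1,\dots,b_d$, and expand $j=\sum_{l\ge1}j_{s,l}b_s^{l-1}$ in base $b_s$. For each coordinate $s$, position $l$ and residue $r$ modulo $b_s^{l-1}$, choose a permutation $\pi_{s,l,r}$ of $\{0,\dots,b_s-1\}$. Set

$$
\xi^j_s=\sum_{l\ge1}\pi_{s,\,l,\,j\bmod b_s^{l-1}}(j_{s,l})\,b_s^{-l}.\tag{2.3}
$$

If the permutations do not depend on $r$, then (2.3) is a *generalized Halton sequence* [5]. This class contains Halton's sequence [9] and all its digital shifts. If all permutations are independent and uniform, then (2.3) is a *nested scrambled Halton sequence*.

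For $\mathbf l\in\mathbb N_0^d$ put $Q_{\mathbf l}=\prod_sb_s^{l_s}$. Prescribing the first $l_s$ digits of each $\xi^j_s$ confines $\xi^j$ to a cell of volume $1/Q_{\mathbf l}$. By the Chinese remainder theorem, it is equivalent to prescribing $j$ modulo $Q_{\mathbf l}$. Halton's argument uses only this property, so every sequence (2.3) has low discrepancy.

## 3. Convergence Analysis

### 3.1. Preliminaries

Constants $c,C>0$ may depend on the data of the problem and of the algorithm, but not on $x$ or on the iteration number. An integer $K$ is *dyadic* if it is a power of two. We use the following classical results.

**Lemma 3.1.**

(a) *(Kusmin–Landau and van der Corput, cf. [6, Theorems 2.1 and 2.2].) Let $f$ be real and $C^2$ on an interval $I$, and let $F=\sum_{j\in I}\exp(2\pi if(j))$. If $f'$ is monotone and $\mathrm{dist}(f',\mathbb Z)\ge t>0$, then $|F|\le C/t$. If $0<t\le|f''|\le At$, then $|F|\le C(A|I|t^{1/2}+t^{-1/2})$.*

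(b) *(Ridout [19], cf. [2, Chapter 6].) Let $[v]$ be the largest divisor of $v$ coprime to $b_1\cdots b_d$. For each $\varepsilon>0$ there is $c>0$ such that $|v-v'|\,[v]\,[v']\ge c\max\{v,v'\}^{1-\varepsilon}$ for all distinct positive integers $v,v'$.*

(c) *(Marcinkiewicz–Zygmund, cf. [3].) For $t\ge2$ and independent centered random variables $X_j$, we have $\|\sum_jX_j\|_{L^t}^2\le C_t\sum_j\|X_j\|_{L^t}^2$.*

Put $q^k=-\lambda^k$ and $r^k=u^{k+1}-z^k$. At each point $x$ and for $k\ge1$, the iteration (2.1) is the scalar scheme

$$
\begin{aligned}
&\alpha(k+1)u^{k+1}-\alpha ku^k+\rho r^k+q^k+\nu^{k+1}+p^*+g_k=0,\\
&q^{k+1}-q^k+\rho(z^{k+1}-z^k)=\rho\varrho\,r^k,
\end{aligned}\tag{3.1}
$$

where $\nu^j\in\mathcal N(u^j)$ and $q^j\in\beta\,\partial|z^j|$ for all $j$. The forcing is

$$
g_k=e_k+B_kw^k,\qquad B_k=S_{\xi^k}^2,\qquad w^k=u^k-u^*.\tag{3.2}
$$

The operators $B_k$ are positive semidefinite and uniformly bounded from $L^2$ to $L^\infty$.

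We shall also use (3.1) with other forcings. Each step has a unique solution, given by (2.1) with $p^k=p^*+g_k$. For $g=0$, the point $(u,z,q)=(u^*,u^*,q^*)$ is an equilibrium.

The next lemma is a version of the energy estimate in [20, Lemma 3.5] for two trajectories. It also extracts a decay rate for the multiplier.

**Lemma 3.2.** *Let $(u,z,q)$ and $(\tilde u,\tilde z,\tilde q)$ solve (3.1) with forcings $g$ and $\tilde g$. Put $W=u-\tilde u$, $Y=q-\tilde q+\rho(z-\tilde z)$, $G=g-\tilde g$, and*

$$
V_k=\alpha k(W^k)^2+\frac{(Y^k)^2}{\rho\varrho}.
$$

*For each $\theta\in(0,1)$ and all $k\ge k_0(\theta)$,*

$$
\Big(1+\frac\theta k\Big)V_{k+1}+c(W^{k+1})^2+ck(W^{k+1}-W^k)^2\le V_k-2G_kW^{k+1}+\frac Ck\big(G_k^2+(\tilde r^k)^2\big).\tag{3.3}
$$

*Proof.* Write $W_+=W^{k+1}$, $\Delta=W^{k+1}-W^k$, $Z=z^k-\tilde z^k$, $D=q^k-\tilde q^k$ and $R=W_+-Z$. Subtracting the two schemes gives

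$$
\alpha k\Delta+\alpha W_++\rho R+D+(\nu^{k+1}-\tilde\nu^{k+1})+G_k=0,\qquad Y^{k+1}-Y^k=\rho\varrho R.\tag{3.4}
$$

The second relation implies

$$
2(\rho R+D)W_+=\frac{(Y^{k+1})^2-(Y^k)^2}{\rho\varrho}+\rho(2-\varrho)R^2+2DZ.
$$

Multiply the first relation by $2W_+$. The monotonicity of $\mathcal N$ and of $\partial|\cdot|$ yields

$$
V_{k+1}+\alpha W_+^2+\alpha k\Delta^2+\rho(2-\varrho)R^2\le V_k-2G_kW_+.\tag{3.5}
$$

We claim that

$$
|Y^{k+1}|\le\alpha k|\Delta|+C\big(|W_+|+|R|+|G_k|+|\tilde r^k|\big).
$$

Since $Y^{k+1}=D+\rho Z+\rho\varrho R$, it suffices to bound $D$. If $\nu^{k+1}=\tilde\nu^{k+1}=0$, the bound follows from (3.4).

Otherwise one of the two controls is at a bound, so $|\tilde z^k|\ge\mu-|W_+|-|\tilde r^k|$ with $\mu=\min\{-u_a,u_b\}$. If $D\ne0$, then $z^k\tilde z^k\le0$, and hence $|\tilde z^k|\le|Z|$. In that case

$$
|D|\le2\beta\le\frac{2\beta}{\mu}\big(|W_+|+|\tilde r^k|+|Z|\big),
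$$

which proves the claim.

Fix $\theta_1\in(\theta,1)$. Since $\alpha\le\rho\varrho$, the claim gives

$$
\frac\theta kV_{k+1}\le\theta\alpha W_+^2+\theta_1\alpha k\Delta^2+\frac Ck\big(W_+^2+R^2+G_k^2+(\tilde r^k)^2\big).
$$

Adding this to (3.5) proves (3.3) for large $k$. $\square$

We call step $k$ *linear* if $z^k=z^{k+1}=0$ and $\nu^{k+1}=0$. In the variables $m^k=\alpha ku^k$ and $\sigma^k=q^k+p^*$, a linear step reads

$$
m^{k+1}=m^k-\sigma^k-g_k-\rho u^{k+1},\qquad \sigma^{k+1}=\sigma^k+\frac{\kappa}{k+1}m^{k+1}.\tag{3.6}
$$

This is an oscillator with frequency about $\sqrt{\kappa/k}$. Accordingly, we define

$$
\phi(t)=2\sqrt{\kappa t},\qquad\chi_k=\exp(i\phi(k)),\qquad H_K(g)=\max_{I\subset[K,2K)}\Big(\Big|\sum_{j\in I}g_j\Big|+\Big|\sum_{j\in I}\chi_jg_j\Big|\Big),
$$

where $I$ ranges over intervals.

**Lemma 3.3.** *Let $\psi_k=\chi_km^k+c_k\sigma^k$, where $c_k=k(\chi_{k-1}-\chi_k)/\kappa$. For large $k$, the quantity $|\psi_k|$ is comparable to $|m^k|+\sqrt k|\sigma^k|$, and each linear step satisfies*

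$$
|\psi_{k+1}-\psi_k+\chi_kg_k|\le\frac Ck\big(|\psi_k|+|\psi_{k+1}|\big).\tag{3.7}
$$

*If $K$ is large, $K\le j\le k\le2K$, and (3.6) holds for the steps $j,\dots,k-1$, then $|\psi_k|\le C(|\psi_j|+H_K(g))$.*

*Proof.* Taylor expansion gives $c_k=-i\sqrt{k/\kappa}\,\chi_k+O(1)$. Since $m^k$ and $\sigma^k$ are real, the comparison follows. Taylor expansion also gives

$$
\chi_{k+1}-2\chi_k+\chi_{k-1}=-\frac{\kappa}{k}\chi_k+O(k^{-3/2}),
$$

so $c_{k+1}-c_k-\chi_k=O(k^{-1/2})$. By (3.6),

$$
\psi_{k+1}=\chi_km^{k+1}+c_{k+1}\sigma^k=\psi_k-\chi_kg_k+(c_{k+1}-c_k-\chi_k)\sigma^k-\rho\chi_ku^{k+1}.
$$

This proves (3.7). Summation and the discrete Gronwall inequality give the last assertion. $\square$

### 3.2. Convergence property

We first bound the response of the nonlinear scalar scheme. The bound is uniform in $p^*$, so it covers points arbitrarily close to the free boundary.

**Lemma 3.4.** *There are $\tau_0,C>0$ and $K_0$, independent of $p^*\in\mathbb R$, with the following property. Let $K\ge K_0$ and $H:=H_K(g)\le\tau_0\sqrt K$. Then the solution of (3.1) that starts from the equilibrium at time $K$ satisfies*

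$$
K|u^k-u^*|+K|z^k-u^*|+\sqrt K|q^k-q^*|\le CH,\qquad K\le k\le2K.\tag{3.8}
$$

*Proof.* By symmetry we may assume $p^*\le0$. Put $\delta=\beta+p^*$. In each of three cases we estimate a simplified recursion and check that it solves (3.1). By uniqueness, it is then the actual solution.

*Case 1: $\delta>C_1H/\sqrt K$.* Use (3.6) with $z\equiv0$. Since $\psi_K=0$, Lemma 3.3 gives $|m^k|+\sqrt K|\sigma^k|\le CH$. For large $C_1$ and $K_0$, we obtain $|q^k|<\beta$ and $u_a<u^k<u_b$. Thus (3.1) and (3.8) hold.

*Case 2: $\delta<-C_2H/K$.* Here $u^*=\min\{-\delta/\alpha,u_b\}$. Keep the $u$-step, and set $q\equiv\beta$ and $z^{k+1}=z^k+\varrho r^k$. Write $w=u-u^*$ and $\zeta=z-u^*$. Since $|1-\varrho|<1$, we have $\max|\zeta|\le C\max|w|$. Moreover,

$$
\alpha(k+1)w^{k+1}-\alpha kw^k=-g_k-(\nu^{k+1}-\nu^*)-\frac\rho\varrho(\zeta^{k+1}-\zeta^k).
$$

If $w^k>0$, sum this identity from the last index $j<k$ with $w^j\le0$. All the differences $\nu-\nu^*$ in the sum are nonnegative, so $\alpha kw^k\le H+C\max|w|$. Negative values are treated in the same way.

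For large $K_0$ we get $|w^k|+|\zeta^k|\le CH/K$. For large $C_2$ and $K_0$ this implies $z^k>0$, so (3.1) holds.

*Case 3: $-C_2H/K\le\delta\le C_1H/\sqrt K$.* Here $0\le u^*\le CH/K$. Omit the box and the lower threshold, so that $\nu\equiv0$, $q^k\le\beta$, and

$$
z^{k+1}=\big((1-\varrho)z^k+\varrho u^{k+1}+(q^k-\beta)/\rho\big)_+ .
$$

Put

$$
M=\max_{K\le k\le2K}\big(|m^k|+\sqrt K|\sigma^k|\big),\qquad H'=H+M/\sqrt K.
$$

The recursions give

$$
0\le z^k\le CM/K,\qquad|m^{k+1}-m^k|+K|u^{k+1}-u^k|\le CH'.\tag{3.9}
$$

Let $j,\dots,j'$ be a maximal run of indices with $z>0$. Either $j=K$ and $z^j=u^j$, or $0<z^j\le\varrho u^j$. In both cases $z^j=\vartheta u^j$ with $u^j>0$ and $0<\vartheta<2$.

Define $\hat z^j=z^j$ and $\hat z^{k+1}=(1-\varrho)\hat z^k+\varrho u^{k+1}$. Then $\hat z=z$ on the run, and $\hat z^{j'+1}\le0$ if $j'<2K$. By (3.9) and summation of geometric series,

$$
\hat z^k=\big(1+(1-\varrho)^{k-j}(\vartheta-1)\big)u^k+O(H'/K).
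$$

For $k>j$, the factor of $u^k$ is at least $1-|1-\varrho|>0$. Hence $m^k\ge-CH'$ on the run. If $j'<2K$, we also get $m^{j'+1}\le CH'$, and then $|m^{j'+1}|\le CH'$ by (3.9). Furthermore, $\sigma^k=\delta$ on the run and $\sigma^{j'+1}=\delta+O(M/K)$.

It follows that every maximal run with $z=0$ starts with $|\psi|\le CH'$. If it starts at $K$, then in fact $\psi_K=0$. By Lemma 3.3, $|\psi|\le CH'$ throughout such a run.

By (3.9), every positive run therefore starts with $m^j\le CH'$. Along that run,

$$
m^k=m^j-(k-j)\delta-\sum_{t=j}^{k-1}g_t-\frac\rho\varrho(z^k-z^j)\le CH'.
$$

Altogether $M\le C(H+M/\sqrt K)$, so $M\le CH$ for large $K_0$. For small $\tau_0$ and large $K_0$, this gives $q^k>-\beta$ and $u_a<u^k<u_b$. Thus (3.1) and (3.8) hold. $\square$

From now on, $H_K$ denotes the function $x\mapsto H_K(\{e_j(x)\}_j)$, and $\|\cdot\|_{\Omega_\delta}$ is the norm of $L^2(\Omega_\delta)$. The next theorem bounds the error in both directions by the sums $\sum\chi_je_j$.

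**Theorem 3.1.** *Assume (A1) and (A2). Let $\{\xi^k\}$ have low discrepancy, and suppose that $\|H_K\|_\infty\le\tau\sqrt K$ for all large dyadic $K$, where $0<\tau\le\tau_0$.*

(i) *Let $\gamma\in[1/2,1)$, $t\ge0$ and $M>0$. If $\|H_K\|\le MK^{1-\gamma}(\ln K)^t$ for all large dyadic $K$, then for large $k$,*

$$
\|u^k-u^*\|+k^{-1/2}\|\lambda^k-\lambda^*\|\le CMk^{-\gamma}(\ln k)^t,
$$

*where $C$ does not depend on $M$ or on the sequence.*

(ii) *For each $\delta>0$ there is $\tau(\delta)>0$ such that the following holds if $\tau\le\tau(\delta)$. For all large $k$, we have $z^k=0$ on $\Omega_\delta$. For all large $K$ and all intervals $I\subset[K,2K)$,*

$$
\Big\|\sum_{j\in I}\chi_je_j\Big\|_{\Omega_\delta}\le C\Big(K\max_{K\le k\le2K}\|u^k\|_{\Omega_\delta}+(|I|+\sqrt K)\max_{K\le k\le2K}\|w^k\|+(\ln K)^d\Big).\tag{3.10}
$$

*Proof.* (i) Define

$$
E_k=\Big(\alpha k(w^k)^2+\frac{(q^k-q^*+\rho(z^k-u^*))^2}{\rho\varrho}\Big)^{1/2}.
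$$

Fix a large dyadic $K$. At each $x$, let $(\tilde u,\tilde z,\tilde q)$ solve (3.1) with forcing $e_k(x)$, starting from the equilibrium at time $K$. Then $G_k=B_kW^k+B_k(\tilde u^k-u^*)$. Since $B_k$ is positive semidefinite,

$$
-2\langle B_kW^k,W^{k+1}\rangle\le C\|W^{k+1}-W^k\|^2.\tag{3.11}
$$

Integrate (3.3) over $\Omega$. Using (3.11), Young's inequality and Lemma 3.4, we obtain

$$
\Big(1+\frac\theta k\Big)\int_\Omega V_{k+1}\le\int_\Omega V_k+C\frac{\|H_K\|^2}{K^2}.
$$

We have $V_K=E_K^2$ and $1+\theta/k\ge(1+1/k)^\theta$. The triangle inequality and (3.8) therefore give

$$
\|E_k\|\le(K/k)^{\theta/2}\|E_K\|+C\|H_K\|/\sqrt K,\qquad K\le k\le2K.\tag{3.12}
$$

Choose $\theta\in(2\gamma-1,1)$ and iterate over dyadic $K$. For large $k$ this yields $\|E_k\|\le CMk^{1/2-\gamma}(\ln k)^t$. Since $(q^k-q^*)(z^k-u^*)\ge0$, assertion (i) follows.

(ii) Part (i) with $\gamma=1/2$ gives $\|B_kw^k\|_\infty\le C\tau k^{-1/2}$ for large $k$. Hence the full forcing (3.2) satisfies $H_K(g(x))\le C\tau\sqrt K$ for large dyadic $K$, uniformly in $x$.

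For small $\tau$, repeat the comparison at each fixed $x$, now with $\tilde g=g$ and $G=0$. This gives the pointwise form of (3.12). The iterates are bounded in $L^\infty$, so $\|E_k\|_\infty\le C\tau$ for large $k$.

If $\tau(\delta)$ is small, it follows that $|q^k+\rho z^k|<\beta$ and $u_a<u^k<u_b$ on $\Omega_\delta$. Thus $z^k=0$ there, and all late steps are linear.

Let $U$ and $w_{\max}$ be the two maxima in (3.10). Given $k\in[K,2K]$, sum the first relation in (3.6) over $\lfloor\sqrt K\rfloor$ consecutive steps in $[K,2K]$ that begin or end at $k$. By the second relation, $\|\sigma^j-\sigma^k\|_{\Omega_\delta}\le C\sqrt K\,U$ along these steps. Together with (2.2), this gives

$$
\sqrt K\|\sigma^k\|_{\Omega_\delta}\le C\big(KU+\sqrt K\,w_{\max}+(\ln K)^d\big).
$$

The same bound then holds for $\|\psi_k\|_{\Omega_\delta}$. Summing (3.7) over $I$ proves (3.10). $\square$

### 3.3. Convergence rates and lower bounds

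Let $\mathbb E_{s,l}$ be the average in the variable $\xi_s$ over the $b_s$-adic cells of length $b_s^{-l}$, and put $\mathbb E_{s,-1}=0$. For a point (2.3), the cell is the one specified by its digits. We use the Haar expansion

$$
e=\sum_{\mathbf l\ne0}e^{\mathbf l},\qquad e^{\mathbf l}=\prod_{s=1}^d(\mathbb E_{s,l_s}-\mathbb E_{s,l_s-1})\,e,\qquad\sup_\xi\|e^{\mathbf l}(\xi)\|_\infty\le\frac C{Q_{\mathbf l}}.\tag{3.13}
$$

The bound follows from the boundedness of the mixed derivatives of $e$. For a sequence (2.3), the map $j\mapsto e^{\mathbf l}(\xi^j)$ has period $Q_{\mathbf l}$ and mean zero. Counting lattice points gives, for $X\ge2$ and $t>0$,

$$
\#\{\mathbf l:Q_{\mathbf l}\le X\}\le C(\ln X)^d,\qquad\sum_{Q_{\mathbf l}>X}Q_{\mathbf l}^{-t}\le C_tX^{-t}(\ln X)^{d-1}.\tag{3.14}
$$

**Lemma 3.5.** *Let $K$ be large, let $I\subset[K,2K)$ be an interval, and put*

$$
A_{Q,r}=\sum_{j\in I,\ j\equiv r\ (\mathrm{mod}\ Q)}\chi_j-\frac1Q\sum_{j\in I}\chi_j .
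$$

*Then $\sum_{r\bmod Q}|A_{Q,r}|^2$ is at most $CQ$ if $Q\le\sqrt{K/\kappa}$, and at most $CK$ otherwise. Moreover, every sequence (2.3) satisfies*

$$
\|H_K\|_\infty\le CK^{1/4}(\ln K)^{d-1}.\tag{3.15}
$$

*Proof.* Put $F(\omega)=\sum_{j\in I}\chi_j\exp(-2\pi ij\omega)$. By Parseval's identity,

$$
\sum_r|A_{Q,r}|^2=\frac1Q\sum_{h=1}^{Q-1}|F(h/Q)|^2 .
$$

Lemma 3.1(a) gives $|F(\omega)|\le CK^{3/4}$ for all $\omega$. It gives $|F(\omega)|\le C/\mathrm{dist}(\omega,\mathbb Z)$ when this distance is at least $\sqrt{\kappa/K}$.

If $Q\le\sqrt{K/\kappa}$, the second estimate applies to every $h$, and the sum over $h$ is at most $CQ^2$. Otherwise it fails for at most $2Q\sqrt{\kappa/K}$ values of $h$. These contribute at most $CQK$, and the other values contribute at most $CQ\sqrt K$. This proves the first assertion.

With $Q=Q_{\mathbf l}$, periodicity and the zero mean give

$$
\sum_{j\in I}\chi_je^{\mathbf l}(\xi^j)=\sum_{r\bmod Q}e^{\mathbf l}(\xi^r)A_{Q,r}.\tag{3.16}
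$$

By (3.13) and the Cauchy–Schwarz inequality, this is $O(1)$ in the first range of $Q$ and $O(\sqrt{K/Q})$ in the second. Summing over $\mathbf l$ with (3.14) and using (2.2), we obtain (3.15). $\square$

**Theorem 3.2.** *Assume (A1) and (A2), and let $\{\xi^k\}$ be any generalized Halton sequence in distinct prime bases. Then*

$$
\|u^k-u^*\|=O\big(k^{-3/4}(\ln k)^{d-1}\big).
$$

*If (N) also holds, then*

$$
\limsup_{k\to\infty}\,k^{3/4}\min\big\{\|u^k-u^*\|,\ \|u^k-z^k\|\big\}>0.
$$

*Proof.* The upper bound follows from (3.15) and Theorem 3.1(i).

For the lower bound, relabel the coordinates and choose $\delta>0$ so that $\|\Gamma_1\|_{\Omega_\delta}>0$. Put $b=b_1$ and $P=b^m$, where $m\to\infty$. Define

$$
j_0=\frac{\kappa P^2}{4\pi^2},\qquad K=\lfloor2j_0/3\rfloor,\qquad N=P^{3/2},
$$

so that $\phi'(j_0)=2\pi/P$. Fix $\varpi\in C_c^\infty(-1,1)$ with integral one, and consider

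$$
\Theta=\sum_j\varpi\Big(\frac{j-j_0}N\Big)\exp(2\pi ij/P)\,e_j.
$$

The summation window lies in $[K,2K)$ for large $m$. We insert (3.13) and show that a single term dominates. All error terms below are uniform in $x$.

*Step 1: long periods.* By (3.13) and (3.14), the terms with $Q_{\mathbf l}>P^{13/12}$ contribute $o(N/P)$.

*Step 2: other frequencies.* Let $Q=Q_{\mathbf l}\le P^{13/12}$, and expand $e^{\mathbf l}(\xi^j)$ in the characters $\exp(-2\pi ihj/Q)$. Each of the $Q$ coefficients is $O(1/Q)$. We claim that

$$
\Big|\frac1P-\frac hQ\Big|\ge cP^{-5/4}\qquad\text{for all integers }h\text{ with }hP\ne Q.\tag{3.17}
$$

This is clear unless $1\le h\le2Q/P\le2P^{1/12}$. In that range, Lemma 3.1(b) gives $|hP-Q|\ge cQ^{11/12}/h$. Division by $PQ$ proves (3.17).

By Poisson summation, for $\omega\notin\mathbb Z$,

$$
\Big|\sum_j\varpi\Big(\frac{j-j_0}N\Big)\exp(2\pi ij\omega)\Big|\le CN\big(N\,\mathrm{dist}(\omega,\mathbb Z)\big)^{-8}.
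$$

For $\omega=0$, the sum equals $N+o(1)$. By (3.17), the frequencies $h/Q\not\equiv1/P\pmod 1$ contribute $O(NP^{-2}(\ln P)^d)=o(N/P)$ in total.

*Step 3: the resonant frequency.* The frequency $1/P$ occurs only when $l_1\ge m$. Its coefficient is the mean of $e^{\mathbf l}(\xi^j)\exp(2\pi ij/P)$ over a period.

The exponential depends only on the first $m$ digits of $j$ in base $b$. If $l_1>m$, averaging over the digit $j_{1,l_1}$ gives zero. If $l_s\ge1$ for some $s\ge2$, averaging over $j_{s,l_s}$ gives zero, by the Chinese remainder theorem. Only $\mathbf l=(m,0,\dots,0)$ remains.

Let $\bar e(\xi_1)=\int e\,d\xi_2\cdots d\xi_d$, so that $\int_0^1\bar e'=\Gamma_1$. Let $\pi_m$ be the permutation at position $m$ of the first coordinate. For $j=r+tP/b$ with $0\le r<P/b$ and $0\le t<b$, we have

$$
e^{\mathbf l}(\xi^j)=\frac1P\Big(\pi_m(t)-\frac{b-1}2\Big)\bar e'(\xi_1^r)+o(1/P).
$$

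The uniform distribution of $\{\xi^r_1\}$ and summation by parts give

$$
\frac1P\sum_{r<P/b}\bar e'(\xi^r_1)\exp(2\pi ir/P)\longrightarrow\Gamma_1\,\frac{\exp(2\pi i/b)-1}{2\pi i}.
$$

Combining the three steps, we find

$$
\Theta=\frac NP\Big(\frac{\exp(2\pi i/b)-1}{2\pi i}\sum_{t=0}^{b-1}\pi_m(t)\exp(2\pi it/b)\Big)\Gamma_1+o(N/P).
$$

Since $b$ is prime, the minimal polynomial of $\exp(2\pi i/b)$ is $1+X+\dots+X^{b-1}$. The sum over $t$ is therefore nonzero for each of the finitely many permutations. Consequently,

$$
\|\Theta\|_{\Omega_\delta}\ge cP^{1/2}\ge c'K^{1/4}.
$$

*Step 4: return to the iteration.* On the window, $|2\pi/P-\phi'|\le CNK^{-3/2}\le C/N$. Hence the weights $\varpi((j-j_0)/N)\exp(2\pi ij/P)\bar\chi_j$ have bounded total variation. Summation by parts yields an interval $I\subset[K,2K)$ with

$$
|I|\le CK^{3/4},\qquad\Big\|\sum_{j\in I}\chi_je_j\Big\|_{\Omega_\delta}\ge cK^{1/4}.
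$$

Theorem 3.1(ii) applies because of (3.15). By the upper bound already proved, the last two terms in (3.10) are $O((\ln K)^d)$. Thus $\|u^k\|_{\Omega_\delta}\ge cK^{-3/4}$ for some $k\in[K,2K]$. Since $u^*=z^k=0$ on $\Omega_\delta$, the lower bound follows. $\square$

Step 3 used that $\pi_m$ does not depend on $r$. Independent permutations destroy this coherence.

**Theorem 3.3.** *Assume (A1) and (A2), and let $\{\xi^k\}$ be a nested scrambled Halton sequence. Then, almost surely, $\|u^k-u^*\|=O(k^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Fix $x$, $I$, $\mathbf l\neq0$ and $t\ge2$, and put $Q=Q_{\mathbf l}$. Call a coordinate $s$ active if $l_s\ge1$. Condition on all permutations except those at position $l_s$ of the active coordinates.

Group the residues $r$ in (3.16) by the tuple $(r\bmod b_s^{l_s-1})_{s\text{ active}}$. Each group has at most $b_1\cdots b_d$ members. Its sum depends on one remaining permutation from each active coordinate. By (3.13), this sum has mean zero with respect to each of these permutations separately.

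Apply Lemma 3.1(c) conditionally in each active coordinate in turn, and use Minkowski's inequality. For the norm with respect to the scrambling, this gives

$$
\Big\|\sum_{j\in I}\chi_je^{\mathbf l}(\xi^j)(x)\Big\|_{L^t}^2\le\frac{C_t}{Q^2}\sum_{r\bmod Q}|A_{Q,r}|^2 .
$$

By Lemma 3.5 and (3.14), summing the square roots over $\mathbf l$ yields

$$
\Big\|\sum_{j\in I}\chi_je_j(x)\Big\|_{L^t}\le C_t(\ln K)^{d-1}.
$$

There are at most $K^2$ intervals of integers, so $\|H_K(x)\|_{L^t}\le C_tK^{2/t}(\ln K)^d$. Taking $t$ large and integrating over $\Omega$, we obtain

$$
\mathbb E\sum_{K\text{ dyadic}}K^{-2\varepsilon}\|H_K\|^2<\infty\qquad\text{for every }\varepsilon>0.
$$

Hence, almost surely,

$$
\|H_K\|=O(K^\varepsilon)\quad\text{along dyadic }K,\text{ for every }\varepsilon>0.\tag{3.18}
$$

The result follows from (3.15) and Theorem 3.1(i). $\square$

The next theorem shows that low discrepancy alone guarantees exactly the Monte Carlo exponent.

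**Theorem 3.4.** *Assume (A1) and (A2).*

(i) *Every low-discrepancy sequence gives $\|u^k-u^*\|=O(k^{-1/2}(\ln k)^{d+1/2})$.*

(ii) *If (N) holds, then for each $\gamma\in[1/2,1)$ there is a low-discrepancy sequence, depending on the data and the parameters, such that*

$$
0<\limsup_{k\to\infty}k^\gamma\|u^k-u^*\|<\infty .
$$

*Proof.* (i) Compare the iterates with the equilibrium in (3.3), and use (3.11). For large $k$,

$$
\|E_{k+1}\|^2+ck\|w^{k+1}-w^k\|^2\le\|E_k\|^2-2\langle e_k,w^{k+1}\rangle+C/k .
$$

Sum over $k$, and sum the inner products by parts. By (2.2), the boundedness of $w^k$ and Young's inequality,

$$
\|E_K\|^2\le C(\ln K)^d+C\sum_{k\le K}\frac{1+(\ln k)^{2d}}k\le C(\ln K)^{2d+1}.
$$

This proves (i).

(ii) Start from a sequence (2.3) satisfying (3.18). By (N), there are $\delta>0$ and $f\in L^2(\Omega)$ supported in $\Omega_\delta$ such that $\ell(\xi)=\langle e(\xi),f\rangle$ is not identically zero.

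The function $\ell$ is continuous and has mean zero. Hence there are two closed cells on which $\ell\le-c_0$ and $\ell\ge c_0$, respectively, with $c_0>0$. Each cell is visited along a fixed residue class of indices.

For large $m$, consider the index intervals

$$
\{j:|\phi(j)-2\pi m|\le\pi/3\},\qquad\{j:|\phi(j)-(2m+1)\pi|\le\pi/3\}.
$$

Their lengths tend to infinity. We can thus choose $j_m$ in the first and $j_m'$ in the second with $\ell(\xi^{j_m})\le-c_0$ and $\ell(\xi^{j'_m})\ge c_0$. Exchanging these two samples increases $\mathrm{Re}\sum_j\chi_j\ell(\xi^j)$, over any interval containing both indices, by

$$
\big(\ell(\xi^{j_m'})-\ell(\xi^{j_m})\big)\big(\cos\phi(j_m)-\cos\phi(j_m')\big)\ge2c_0 .
$$

Perform the exchange for a set of large $m$ whose counting function is $\tau m^{2-2\gamma}+O(1)$, where $\tau>0$ is small. The intervals $[j_m,j_m']$ are disjoint. The number of the first $k$ points in any box therefore changes by at most one, and the new sequence has low discrepancy.

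The block $[K,2K)$ contains $c_\gamma\tau K^{1-\gamma}+O(1)$ exchanges, with $c_\gamma>0$. By (3.15) and (3.18), the new sequence satisfies, for large dyadic $K$,

$$
\|H_K\|_\infty\le C\tau\sqrt K,\qquad\|H_K\|\le C\tau K^{1-\gamma},\qquad\Big\|\sum_{j=K}^{2K-1}\chi_je_j\Big\|_{\Omega_\delta}\ge c\tau K^{1-\gamma}.
$$

For small $\tau$, both parts of Theorem 3.1 apply. The first gives $\|w^k\|=O(k^{-\gamma})$. The second gives $\max_{K\le k\le2K}\|w^k\|\ge cK^{-\gamma}$ for all large dyadic $K$. $\square$

For comparison, we remove the splitting and keep the same proximal weights. The following bound is of the type known from [11–13].

**Proposition 3.1.** *Assume (A1), and let $\{\xi^k\}$ have low discrepancy. The proximal gradient iterates*

$$
u^{k+1}=\arg\min_{u\in U^{ad}}\Big\{\langle\alpha u^k+p(u^k,\xi^k),u\rangle+\beta\|u\|_1+\frac{\alpha(k+1)}2\|u-u^k\|^2\Big\}
$$

*satisfy $\|u^k-u^*\|=O(k^{-1}(\ln k)^{d+1})$.*

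*Proof.* The error obeys

$$
\alpha(k+1)w^{k+1}-\alpha kw^k+v^{k+1}+e_k+B_kw^k=0,
$$

where $v^{k+1}$ is a difference of subgradients, so that $v^{k+1}w^{k+1}\ge0$ pointwise.

Let $\tilde w$ solve the same scheme without the term $B_kw^k$. Summing from the last sign change, as in Case 2 of Lemma 3.4, or from $k=0$ if there is none, gives $\|\tilde w^k\|_\infty=O((\ln k)^d/k)$.

For $W=w-\tilde w$ and large $k$, monotonicity and (3.11) give

$$
(k+2)\|W^{k+1}\|^2\le k\|W^k\|^2+C\|\tilde w^k\|\,\|W^{k+1}\|.
$$

Thus $X_k=\sqrt{k(k+1)}\,\|W^k\|$ satisfies $X_{k+1}\le X_k+C\|\tilde w^k\|$. Summation completes the proof. $\square$

## 4. An Example

We verify (N) for Example 1 of [20]. There $\Omega=(0,1)^2$, $u_b=-u_a=30$, $d=1$, $a(x,\xi)=\frac12+\xi$, and

$$
y_d=\frac16\sin(2\pi x_1)\sin(2\pi x_2)\exp(2x_1).
$$

Let $S$ be the inverse of the Dirichlet operator $-\Delta$. Then $p(u^*,\xi)=a^{-2}S^2u^*-a^{-1}Sy_d$, so

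$$
\Gamma_1=p(u^*,1)-p(u^*,0)=-\frac{32}9S^2u^*+\frac43Sy_d .
$$

On the nonempty open set $\Omega_0$ we have $u^*=0$. Hence $\Delta^2\Gamma_1=-\frac43\Delta y_d$ there, in the sense of distributions. The function $\Delta y_d$ is real analytic and not identically zero. Therefore (N) holds for all $\alpha,\beta>0$.

Suppose that (A2) holds, as it does for the choices $\rho=10^{-2}$, $\varrho=1.5$ and $\alpha\in\{10^{-4},10^{-6}\}$ in [20]. Theorem 3.2 then gives

$$
0<\limsup_{k\to\infty}k^{3/4}\|u^k-u^*\|<\infty
$$

for the van der Corput sequence in any prime base, with any position-wise digit permutations. With the same samples, the proximal gradient error is $O((\ln k)^2/k)$. These statements are asymptotic, and we do not estimate the iteration number at which the resonance becomes visible.

## 5. Conclusion

Under (A1) and (A2), changing only the samples improves the last-iterate exponent of the method of [20] from $1/2$ to any number below $1$. Discrepancy does not determine the gain. Under (N), generalized Halton sequences in prime bases give exactly the exponent $3/4$, and some low-discrepancy sequences give only $1/2$. The lower bounds concern $u^k$ and, for generalized Halton sequences, the constraint error $u^k-z^k$. We make no lower-bound claim for averaged iterates, for $z^k-u^*$, or for methods with a growing penalty.
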